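\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,booktabs}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\lead}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Gb}{G_{\mathrm{II}}}
\newcommand{\Gc}{G_{\mathrm{III}}}
\newcommand{\Gd}{G_{\mathrm{IV}}}
\newcommand{\arx}[1]{\href{https://arxiv.org/abs/#1}{arXiv:#1}}
\title{Budget Curves of Audit Receipts\\Beyond Four Private Roles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An audit recorder publishes a receipt and keeps one of $k$ private roles, and the two together must determine the event. A reader of the receipt asks for one bit of the event, and for a second bit with probability at most $b$. Alpay and Alpay found the least achievable identification probability on uniform binary linear codes for three and four roles. We treat every $k\ge4$. On a code with at least $k$ words, the optimum is at least $\min\{(2+2b)/k,(2+b)/\tau\}$, where $\tau$ is a weighted near-sunflower number of the code. It exceeds this formula by at most $4k^{-3/2}$, and by at most $2k^{-2}$ when $k$ is a power of two. Both orders of error occur. The formula is exact at $b=0$ and $b=1$, and for powers of two whenever its first term is the smaller. For five roles we determine the whole curve of every such code exactly; four curves occur. For up to $h\le k-2$ follow-up questions we find the least identification probability over all binary event spaces and priors, and characterize the priors attaining it in its rising regime.
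\end{abstract}

\section{Introduction}
An archive holds a public receipt for each event, and a trusted reviewer holds a short private index that completes it. If the index takes $k$ values, every receipt narrows the event down to $k$ candidates. A reader who may also ask for individual bits of the event can narrow it further. The recorder has to choose the candidates, and their probabilities, so that these questions help as little as possible.

Alpay and Alpay \cite[Theorem~10]{AA} solved this problem for four private roles on uniform binary linear codes. At follow-up budget $b$ the optimum is $(1+b)/2$ if every four codewords are split into two pairs by some coordinate, and $\min\{1/2+b/3,3/4\}$ otherwise. In both cases an optimal receipt leaves equally likely candidates.

Consider now eight roles and the code of length seven whose first four bits are free and whose last three bits have even parity. If every receipt leaves equally likely candidates, two questions identify the event with probability at least $1/2$. A receipt can instead leave five candidates of probability $2/13$ and three of probability $1/13$, arranged so that two questions succeed with probability only $6/13$. This is optimal (Section~\ref{sec:half}). We show that on every binary linear code, and for every $k\ge4$, two probability levels in the ratio $2:1$ suffice against a reader who always asks twice.

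Section~\ref{sec:all} turns this fact into a formula for the budget curve, with an error term of the correct order and several exact regimes. Section~\ref{sec:five} classifies the five-role curves exactly. Section~\ref{sec:long} allows longer interviews and arbitrary priors, and finds the lowest possible curve. At four roles and one follow-up, Theorems~1 and~4 together reduce to \cite[Theorem~10]{AA}.

\subsection{Security experiment}
We use the adaptive experiment of \cite{AA}, with the number of follow-ups as a parameter. The event is a word $x$ in a set $X\subseteq\{0,1\}^\ell$, drawn from a public prior $\pi$ of full support. Assume $|X|\ge k\ge3$. A \emph{recorder} is a channel $W(r\mid x)$ with finitely many receipts, each of which can be produced by at most $k$ words. This is exactly the condition under which a private role in $[k]$ permits recovery without error.

The reader sees the receipt $R$ and learns one coordinate of $x$ of its choice. It may then request up to $h$ further coordinates adaptively, and finally it guesses $x$. Let $V_b(W)$ be the largest success probability of a randomized policy whose expected number of follow-ups is at most $b$. The expectation includes the receipt. Put
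\[
 M_b^{(k,h)}(\pi)=\inf_W V_b(W).
\]
When $h=1$ and $\pi$ is uniform on a binary linear code $C$, we write $M_b^{(k)}(C)$.

\section{Prices and posteriors}\label{sec:price}
This section recalls the reduction used in \cite{AA}. A receipt $r$ induces a posterior $p_r$ with at most $k$ atoms, and $\E p_R=\pi$. Conversely, Bayes' rule turns any finite mixture of such posteriors with mean $\pi$ into a recorder \cite{KG}. Given a posterior $p$, we add words of mass zero until there are exactly $k$ \emph{candidates}, and number them so that $p_1\ge\dots\ge p_k$. A \emph{cell} is the set of candidates consistent with the answers received so far.

Charge $\lambda$ for each follow-up, and let $B_\lambda(p)$ be the largest value of success probability minus expected charge. For a fixed recorder the reader solves a finite linear program with one budget constraint. Duality gives
\begin{equation}
 V_b(W)=\min_{0\le\lambda\le1}\{\lambda b+\E B_\lambda(p_R)\}.\label{eq:dual}
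\end{equation}
Larger prices are unnecessary, since no follow-up is profitable at price one. At a minimizing price, Carath\'eodory's theorem reduces the mixture to $|X|+1$ posteriors with the same mean and the same average of $B_\lambda$. This does not increase $V_b$. By compactness, an optimal recorder exists.

When $h=1$, a follow-up yields two guesses in its cell, and some coordinate separates the two heaviest words there. Hence
\begin{equation}
 B_\lambda(p)=\max_{\text{coordinates}}\ \sum_{\text{cells }S}
 \Big[p_{(1)}(S)+\big(p_{(2)}(S)-\lambda p(S)\big)_+\Big].\label{eq:bell}
\end{equation}
Here $p_{(j)}(S)$ is the $j$th largest mass in $S$, or zero if there is none. The expression is homogeneous, so we also apply it to unnormalized weights.

On a uniform linear code any single posterior $p$ can be implemented. On input $x$, draw $y$ from $p$, publish $x+y$, and keep the number of $y$ among the candidates. Every resulting posterior is a translate of $p$ and has the same priced value. We call this the \emph{translation recorder} of $p$. It follows that
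\begin{equation}
 M_b^{(k)}(C)=\min_{0\le\lambda\le1}\{\lambda b+G(\lambda)\},
 \qquad G(\lambda)=\min_{|\operatorname{supp}p|\le k}B_\lambda(p).\label{eq:G}
\end{equation}

\section{The budget curve for any number of roles}\label{sec:all}
A coordinate \emph{isolates} a word of a set if that word has one value there and all other words of the set have the opposite value. Following Alon and Holzman \cite{AH}, a set is a \emph{near-sunflower} if every coordinate is constant on it or isolates one of its words. At most one word of a near-sunflower is never isolated, because two such words would agree everywhere. The near-sunflowers of size four are the unbalanced quartets of \cite{AA}.

A \emph{padded sunflower} is a pair $(H,D)$ of disjoint sets of words, with $|H|\ge3$, such that every coordinate that is not constant on $H$ isolates a word of $H\cup D$. That word necessarily lies in $H$. Coordinates constant on $H$ may split $D$ in any way. Both $H$ and $H\cup\{d\}$, for each $d\in D$, are near-sunflowers. Define
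\[
 \tau_k(C)=\max\big\{|H|+\tfrac12|D| :\ (H,D)\text{ is a padded sunflower in }C,\ |H|+|D|\le k\big\}.
\]
Then $3\le\tau_k(C)\le k$, and $\tau_k(C)=k$ exactly when $C$ contains a near-sunflower of size $k$.

\lead{Theorem 1 (all capacities)} Let $k\ge4$, let $C$ be a binary linear code with $|C|\ge k$, and put $\tau=\tau_k(C)$ and
\[
 \Lambda(b)=\min\Big\{\frac{2+2b}{k},\ \frac{2+b}{\tau}\Big\}.
\]
For every $0\le b\le1$,
\begin{equation}
 0\ \le\ M_b^{(k)}(C)-\Lambda(b)\ \le\
 \begin{cases}2k^{-2},&k\text{ a power of two},\\ 4k^{-3/2},&\text{otherwise}.\end{cases}\label{eq:main}
\end{equation}
The following statements have no error term.
\begin{enumerate}
\item[(a)] $M_0^{(k)}(C)=2/k$ and $M_1^{(k)}(C)=\min\{4/k,\,3/\tau\}$.
\item[(b)] Let $k$ be a power of two. Then $M_b^{(k)}(C)=(2+2b)/k$ whenever $b(2\tau-k)\le2(k-\tau)$. The optimum equals $(2+2b)/k$ at every budget if and only if $\tau\le3k/4$.
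\item[(c)] $M_b^{(k)}(C)\ge\min\{2/k+b/(k-1),\,3/k\}$, with equality at every budget if and only if $\tau=k$.
\end{enumerate}
In the two whole-curve cases of (b) and (c), one recorder is optimal at all budgets.

\medskip
Since $\Lambda\ge2/k$, the relative error in (\ref{eq:main}) is at most $2/\sqrt k$, and at most $1/k$ for powers of two. For $k=4$ a single padding word can be moved into $H$, so $\tau$ is $3$ or $4$. The conditions $\tau\le3k/4$ and $\tau=k$ then cover all codes, and they are the two cases of the four-role theorem.

\subsection{Converse for arbitrary recorders}
Fix a posterior $p$. One question achieves success $p_1+p_2$. Let $T=B_0(p)$ be the best success with two questions. The reader can use the second policy with probability $b$ and the first otherwise, which respects the budget at every receipt. It therefore suffices to prove
\begin{equation}
 (1-b)(p_1+p_2)+bT\ \ge\ \Lambda(b).\label{eq:coin}
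\end{equation}
A coordinate separating words $1$ and $2$ shows $T\ge p_1+p_2+p_3$. Two questions allow four guesses, so $T\le p_1+p_2+p_3+p_4$. The numbers
\[
 e=p_1+p_2-2p_3,\qquad w=T-p_1-p_2-p_3,\qquad a=p_3-w
\]
are thus nonnegative, and $T=e+3p_3+w$. For each candidate put $q_x=\min(p_x,p_3)$ and $z_x=(q_x-w)_+\in[0,a]$. We claim that
\begin{equation}
 \sum_x z_x\le\tau a.\label{eq:half}
\end{equation}

This is clear if $a=0$. Otherwise, for $0<t<a/2$ define
\[
 H_t=\{x:z_x>a-t\},\qquad D_t=\{x:t<z_x\le a-t\}.
\]
The set $H_t$ contains words $1,2,3$. Take a coordinate that is not constant on $H_t$. One of its cells contains at least two of the words $1,2,3$. The other cell contains some $x\in H_t$. Suppose that it also contains a second word $y\in H_t\cup D_t$. Then $z_x+z_y>a$ with both terms positive, so $q_x+q_y>a+2w=p_3+w$.

Let the reader ask this coordinate and then separate the two lowest-numbered words of the resulting cell. The four guessed words include $1$ and $2$, which carry all of the excess $e$ of $p$ over $q$. As $q$ is nonincreasing, the success probability is at least
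\[
 e+2p_3+q_x+q_y>e+3p_3+w=T,
\]
a contradiction. Hence the coordinate isolates $x$ in $H_t\cup D_t$, and $(H_t,D_t)$ is a padded sunflower. Consequently
\[
 |\{x:z_x>a-t\}|+|\{x:z_x>t\}|=2|H_t|+|D_t|\le2\tau .
\]
Integration over $0<t<a/2$ gives (\ref{eq:half}).

Now $1=e+\sum_xq_x\le e+kw+\tau a$. The left side of (\ref{eq:coin}) equals $e+(2+2b)w+(2+b)a$. Since $\Lambda(b)\le1$, a termwise comparison bounds it below by $\Lambda(b)(e+kw+\tau a)\ge\Lambda(b)$.

\subsection{Two matching recorders}
\paragraph{A set that is split almost evenly.} Choose $m$ with $2^{m-1}<k\le2^m$ and an $m$-dimensional subspace $U$ of $C$. We construct a $k$-set $A\subseteq U$ on which the sum of every nontrivial character of $U$ has absolute value at most $\Delta$. If $k=2^m$, take $A=U$ and $\Delta=0$.

Otherwise we obtain $\Delta=4\sqrt k$ from a partial spread, as in Dillon's difference sets \cite{Dil}. Put $Q=2^{\lfloor m/2\rfloor}$. The nonzero points of $\F_Q^2$ lie on $Q+1$ lines through the origin. A nontrivial additive character sums to $Q-1$ or to $-1$ over the nonzero points of a line. Its total over all nonzero points is $-1$, so the first value occurs for exactly one line. List the nonzero points line by line, followed by the origin. In an initial segment of the list, the complete lines contribute a number in $[-Q,Q-1]$ and at most $Q-1$ points remain. The character sum therefore has absolute value at most $2Q-1$.

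If $m$ is even, identify $U$ with $\F_Q^2$ and take the first $k$ points. Here $2Q<2\sqrt{2k}$. If $m$ is odd, identify $U$ with $\F_Q^2\times\F_2$, replace each listed point $y$ by the consecutive points $(y,0),(y,1)$, and take the first $k$. A character that is nontrivial on the last factor cancels on each pair, leaving a sum of absolute value at most one. For any other nontrivial character the bound is $2(2Q-1)+1<4\sqrt k$.

Each coordinate is zero on $U$ or splits $A$ into two cells whose sizes differ by at most $\Delta$. For the uniform posterior on $A$ and $\lambda=2/k$, only the smaller cell can have a positive follow-up term in (\ref{eq:bell}), and that term is at most $\Delta/k^2$. Also $B_0\le4/k$ and $B_1\le2/k$. By (\ref{eq:dual}), the translation recorder satisfies
\begin{equation}
 V_b\le\frac{2+2b}{k}+\frac{\Delta}{k^2},\qquad V_0\le\frac2k,\qquad V_1\le\frac4k.\label{eq:even}
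\end{equation}

\paragraph{A padded sunflower.} The second term of $\Lambda(b)$ can be strictly smaller than the first only if $\tau>3k/4$. Assume this, and let $(H,D)$ attain $\tau$. Then $|H|\ge2\tau-k>k/2>|D|$. Give weight $1$ to each word of $H$ and weight $1/2$ to each word of $D$. The total weight is $\tau$. We evaluate (\ref{eq:bell}) at $\lambda=1/(\tau-1)$.

A coordinate isolating a word of $H$ has value $2+(1-\lambda(\tau-1))_+=2$. Any other coordinate has one cell containing $H$ and one cell inside $D$, of weight $\nu\le|D|/2\le\tau/2$. If $\nu\le1/2$, no follow-up is profitable and the value is at most $3/2$. If $\nu\ge1$, the value is
\[
 \tfrac32+\lambda(\nu-1)+\big(\tfrac12-\lambda\nu\big)_+
 =\max\big\{2-\lambda,\ \tfrac32+\lambda(\nu-1)\big\}\le2 .
\]
At price zero both kinds of coordinate have value at most $3$. After normalization, the translation recorder satisfies
\begin{equation}
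 V_b\le\min\Big\{\frac2\tau+\frac b{\tau-1},\ \frac3\tau\Big\}\le\frac{2+b}{\tau}+\frac1{\tau^2},\label{eq:pad}
\end{equation}
and $\tau^{-2}<2k^{-2}$.

\paragraph{End of the proof of Theorem 1.} Use (\ref{eq:even}) when the first term of $\Lambda(b)$ is minimal and (\ref{eq:pad}) otherwise. Together with the converse this proves (\ref{eq:main}) and (a). The budget condition in (b) says that the first term is minimal, and in that case (\ref{eq:even}) is exact because $\Delta=0$. The condition holds at every budget if $\tau\le3k/4$. If $\tau>3k/4$, part (a) gives $M_1^{(k)}(C)<4/k$. The inequality in (c) is the case $h=1$ of Theorem~4, whose proof does not use this section. If $\tau=k$ it is attained by (\ref{eq:pad}). If $\tau<k$ it is strict at $b=1$ by (a).\hfill$\square$

\subsection{Why half weights are needed}\label{sec:half}
The coordinates of a simplex code are all the nonzero linear functionals on it. In a near-sunflower of size at least four, such coordinates isolate at most one word in total. Indeed, if two of them isolated different words, their sum would cut off exactly those two words.

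Let $C=\F_2^r\times S$, where $r\ge2$, $S$ is a simplex code, and $r+3\le k\le r+|S|$. A near-sunflower of size at least four has at most $r+1$ isolated words, so every near-sunflower in $C$ has size at most $r+2$. A padded sunflower thus has $|H|\le r+2$, and $|H|\le r+1$ if $D\ne\varnothing$. Taking $H=\{0,e_1,\dots,e_r\}$, and $k-r-1$ nonzero words of $\{0\}\times S$ as padding, shows that
\[
 \tau_k(C)=(k+r+1)/2 .
\]
The example in the introduction has $k=8$, $r=4$ and $|S|=4$. Theorem~1 gives the optimum $(1+b)/4$ for $b\le3/5$ and $6/13$ at $b=1$.

In comparison, a uniform posterior concedes at least $4/k$ to two questions unless its support is a near-sunflower, in which case it concedes at least $3/(r+2)$. Both bounds are $1/2$ in the example. For $r=3k/4-2$ the optimum at $b=1$ is $24/(7k-8)$, so the restriction to uniform posteriors loses a factor tending to $7/6$.

\subsection{How large can the error be?}
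\lead{Proposition 2} Neither exponent in (\ref{eq:main}) can be improved. For $k\ge4$, $C=\F_2^{k-1}$ and $b=1-1/k$ the difference in (\ref{eq:main}) equals $k^{-2}$. For the simplex code of dimension $m\ge4$, $k=3\cdot2^{m-2}$ and $b=1/2$, it is at least $k^{-3/2}/100$.

\lead{Proof} The first code contains the near-sunflower $\{0,e_1,\dots,e_{k-1}\}$, so Theorem~1(c) applies. The simplex code has no near-sunflower of size four. Hence $\tau=3$ and $\Lambda(1/2)=3/k$. Fix a posterior and write $p_1=(1+\epsilon)/k$ with $\epsilon\ge0$. We give two policies of cost at most $1/2$.

Some coordinate splits the four heaviest words into pairs. The policy in (\ref{eq:coin}) therefore has success
\[
 p_1+p_2+\frac{p_3+p_4}2\ \ge\ p_1+\frac{2(1-p_1)}{k-1}\ \ge\ \frac{3+\epsilon/2}{k}.
\]

For the second policy put $\hat p(\chi)=\sum_xp_x\chi(x)$. Parseval's identity gives $\sum_{\chi\ne1}\hat p(\chi)^2\ge2^m/k-1=1/3$. Since $2^m=4k/3$, some coordinate has cells of masses $(1\pm\delta)/2$ with $\delta\ge1/(2\sqrt k)$. Each cell contains at least $k-2^{m-1}=k/3$ candidates, and $k/3-1\ge k/4$. The deficits $p_1-p_x$ of all candidates sum to $\epsilon$. The two heaviest words of each cell therefore have masses at least $p_1-4\epsilon/k=(1-3\epsilon)/k$. Pay always in the lighter cell and with probability $\delta/(1+\delta)$ in the heavier one. The cost is $1/2$, and the success is at least
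\[
 \Big(3+\frac\delta{1+\delta}\Big)\frac{1-3\epsilon}k\ \ge\ \frac{3+\delta/2-12\epsilon}{k}.
\]
Mixing the two policies with probabilities $24/25$ and $1/25$ cancels $\epsilon$. At every receipt the success is at least $(3+\delta/50)/k\ge3/k+k^{-3/2}/100$.\hfill$\square$

\section{A fifth private role gives four curves}\label{sec:five}
The lower bound $\Lambda$ uses a reader who decides to pay without looking at the first answer. For five roles we can account exactly for selective spending. Divide the binary linear codes of dimension at least three into four types.
\begin{enumerate}
\item[I.] The code contains a near-sunflower of size five.
\item[II.] It is not of type I and contains a padded sunflower with $|H|=3$ and $|D|=2$.
\item[III.] It is of neither previous type and contains a near-sunflower of size four.
\item[IV.] It contains no near-sunflower of size four.
\end{enumerate}

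\lead{Theorem 3 (the full five-role curve)} Let $C$ be a binary linear code of dimension at least three, and put $L(b)=\min\{2/5+b/2,\ 4/9+b/3\}$. For $0\le b\le1$,
\[
 M_b^{(5)}(C)=
 \begin{cases}
 \min\{2/5+b/4,\ 3/5\},&\text{type I},\\[3pt]
 \min\big\{L(b),\ \frac{5-\sqrt{13}}3+\frac{\sqrt{13}-3}2\,b,\ 3/4\big\},&\text{type II},\\[3pt]
 L(b),&\text{type III},\ b\le8/9,\\[1pt]
 \frac23+\frac23\sqrt{1-b}-\frac43(1-b),&\text{type III},\ 8/9\le b\le15/16,\\[1pt]
 3/4,&\text{type III},\ b\ge15/16,\\[3pt]
 \min\{2/5+b/2,\ 7/15+b/3\},&\text{type IV}.
 \end{cases}
\]
All four types occur.

\medskip
Types II and III both have $\tau_5=4$. Thus no formula in $k$, $\tau$ and $b$ alone can be exact for all codes.

\lead{Proof} Type I is Theorem~1(c), so assume that $C$ has another type. Let $\lambda_*=(\sqrt{13}-3)/2<1/3$, which satisfies $\lambda_*(3+\lambda_*)=1$. Define three functions of the price, all equal to $2/5$ for $\lambda\ge1/2$, by
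\begin{align*}
 \Gd(\lambda)&=\begin{cases}4/5-\lambda,&0\le\lambda\le1/3,\\ (3-2\lambda)/5,&1/3\le\lambda\le1/2,\end{cases}\\
 \Gc(\lambda)&=\begin{cases}\frac34-\lambda+\frac{\lambda}{4(4-3\lambda)}=\frac{3(1-\lambda)^2}{4-3\lambda},&0\le\lambda\le1/3,\\[3pt] \frac{2(1-\lambda)}{4-3\lambda},&1/3\le\lambda\le1/2,\end{cases}\\
 \Gb(\lambda)&=\begin{cases}\frac34-\lambda+\frac{\lambda}{4(4+\lambda)},&0\le\lambda\le\lambda_*,\\[3pt] \frac23(1-\lambda),&\lambda_*\le\lambda\le1/3,\\ \Gc(\lambda),&1/3\le\lambda\le1/2.\end{cases}
\end{align*}
They satisfy $\Gb\le\Gc\le\Gd$. On $[\lambda_*,1/3]$ the first inequality reduces to $3\lambda\le1$. On $[1/3,1/2]$ the second reduces to $(1-2\lambda)(2-3\lambda)\ge0$. The remaining comparisons are immediate.

\paragraph{Converse.} We show that the function $G$ in (\ref{eq:G}) is at least the function named after the type of $C$. Stopping after one question gives $p_1+p_2\ge2/5$, so let $\lambda\le1/2$. Write $u_t$ for the uniform law on words $1,\dots,t$. A sorted posterior is a mixture of $u_1,\dots,u_5$, and the priced value of a fixed policy is linear in the posterior. It suffices to find one policy that reaches the target on all five of these laws. There are three cases.

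\emph{Case A: some coordinate splits words $1,2,3,4$ into pairs.} Paying in both cells gives at least $4/5-\lambda$. For $\lambda\ge1/3$, pay only in the cell that does not contain word $5$. Its two words each contribute $1-\lambda$ times their mass, and the first word of the other cell contributes its full mass. The value is at least $1/2$ on $u_1,u_2,u_3$. It is $(3-2\lambda)/4$ on $u_4$ and $(3-2\lambda)/5$ on $u_5$. Hence $B_\lambda(p)\ge\Gd(\lambda)$.

Outside Case A, the first four words form a near-sunflower and all five do not. So $C$ has type II or III, some coordinate has a two-word cell, and every such cell has the form $\{i,5\}$.

\emph{Case B: some coordinate has a cell $\{i,5\}$ with $i\le3$.} Policies B1, B2 and B3 below ask this coordinate first.

\emph{Case C: the only two-word cell is $\{4,5\}$.} Then $(\{1,2,3\},\{4,5\})$ is a padded sunflower and $C$ has type II. Policies C1 and C3 first ask a coordinate with cell $\{4,5\}$. Policy C2 first asks a coordinate separating $1$ from $2$, which isolates one of them.

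Policy S also separates $1$ from $2$, and then stops. Every policy guesses the lowest-numbered word of an unpaid cell and separates the two lowest-numbered words of a paid cell. The priced values are as follows.
\begin{center}\small
\begin{tabular}{@{}llccc@{}}\toprule
Policy & Pays in & $u_3$ & $u_4$ & $u_5$\\\midrule
S & neither cell & $2/3$ & $1/2$ & $2/5$\\\midrule
B1 & both cells & $1-\lambda$ & $3/4-\lambda$ & $4/5-\lambda$\\
B2 & the three-word cell & $1-2\lambda/3$ & $(3-3\lambda)/4$ & $(3-3\lambda)/5$\\
B3 & the two-word cell & $(2-\lambda)/3$ & $(2-\lambda)/4$ & $(3-2\lambda)/5$\\\midrule
C1 & both cells & $2/3-\lambda$ & $3/4-\lambda$ & $4/5-\lambda$\\
C2 & the four-word cell & $1-2\lambda/3$ & $(3-3\lambda)/4$ & $(3-4\lambda)/5$\\
C3 & the two-word cell & $1/3$ & $(2-\lambda)/4$ & $(3-2\lambda)/5$\\\bottomrule
\end{tabular}
\end{center}
The reader mixes two policies according to the next table.
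\begin{center}\small
\begin{tabular}{@{}cclcc@{}}\toprule
Case & Price & Policy and its probability & Otherwise & Target\\\midrule
B & $[0,1/3]$ & B2 with $1/(4-3\lambda)$ & B1 & $\Gc$\\
B & $[1/3,1/2]$ & B3 with $2/(4-3\lambda)$ & S & $\Gc$\\
C & $[0,\lambda_*]$ & C2 with $1/(4+\lambda)$ & C1 & $\Gb$\\
C & $[\lambda_*,1/3]$ & S with $1/3$ & C1 & $\Gb$\\
C & $[1/3,1/2]$ & C3 with $2/(4-3\lambda)$ & S & $\Gb$\\\bottomrule
\end{tabular}
\end{center}
By substitution, each mixture equals its target on $u_4$ and $u_5$. On $u_3$ it equals the target in Case C and exceeds it in Case B. On $u_1$ and $u_2$, the policies used for $\lambda\le1/3$ have value at least $1-\lambda$, and those used for $\lambda\ge1/3$ have value at least $1/2$. These values exceed the targets. The ordering $\Gb\le\Gc\le\Gd$ completes the converse.

\paragraph{Matching recorders.} By (\ref{eq:bell}), the uniform law on any five words has value at most $[2+(1-2\lambda)_++(1-3\lambda)_+]/5=\Gd(\lambda)$.

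In types II and III, for $\lambda\le1/2$, give weight $1$ to each word of a near-sunflower of size four and weight $w=\lambda/(1-\lambda)$ to any fifth word. A follow-up in a cell $\{i,5\}$ gains $w-\lambda(1+w)=0$. Every cell with three or more words has weight at least $3$. So each coordinate has value at most $2+(1-3\lambda)_+$. Division by the total weight $(4-3\lambda)/(1-\lambda)$ gives $\Gc(\lambda)$.

In type II, at the price $\lambda_*$, give weight $1$ to the words of $H$ and weight $y=(1+\lambda_*)/2$ to those of $D$. Isolating a word of $H$ has value $2+(1-\lambda_*(3+\lambda_*))_+=2$. Separating $H$ from $D$ has value
\[
 1+y+(1-3\lambda_*)+y(1-2\lambda_*)=3-3\lambda_*-\lambda_*^2=2 .
\]
Isolating a word of $D$ has value $1+y$, because $\lambda_*(3+y)>1$. Thus $G(\lambda_*)\le2/(4+\lambda_*)=\Gb(\lambda_*)$.

\paragraph{From prices to budgets.} We now apply (\ref{eq:G}), where prices above $1/2$ can be ignored. In type IV the minimum is attained at $0$, $1/3$ or $1/2$. In type II we have $G\ge\Gb$, with equality at $0,\lambda_*,1/3,1/2$. The function $\Gb$ is concave between consecutive points of this list, so one of the four points is a minimizer. In type III we have $G=\Gc$. This function is concave on $[1/3,1/2]$, whose endpoints give $L(b)$. On $[0,1/3]$ it is convex, with derivative $(4-3\lambda)^{-2}-1$. The minimizer on that interval is $1/3$ for $b\le8/9$ and $0$ for $b\ge15/16$. Between these budgets it solves $4-3\lambda=(1-b)^{-1/2}$. Substitution gives the stated curves.

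\paragraph{All types occur.} The code $\F_2^4$ has type I, and the simplex code of dimension three has type IV.

The code $\F_2^3$ contains $\{0,e_1,e_2,e_3\}$. It has type III because both larger configurations need four coordinates. A near-sunflower of size five has at least four isolated words. In a padded sunflower with $|H|=3$ and $|D|=2$, at least two words of $H$ are isolated. If the third is also isolated, a fourth coordinate must split $D$. If it is not, two further coordinates are needed to distinguish it and the two words of $D$ from each other.

Finally, the four-dimensional code $\{x\in\F_2^6:x_1+\dots+x_5=0,\ x_6=x_4+x_5\}$ contains a translate of the padded sunflower $H=\{100000,010000,001000\}$, $D=\{000101,000011\}$. Suppose it contained a near-sunflower of size five. Its isolating coordinates would show that it is affinely independent, so it would span the code affinely. The six coordinates are distinct nonzero functionals, and they would then isolate six distinct words. This is impossible, so the code has type II.\hfill$\square$

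\section{Which populations best resist a longer interview?}\label{sec:long}
We now drop linearity and uniformity, and allow $1\le h\le k-2$ follow-ups. A larger $h$ changes nothing, since at most $k-1$ successive questions can split a cell. A near-sunflower is \emph{focal} if one of its words, the focus, is isolated by no coordinate \cite{AH}. Put
\[
 \mu=\frac{h+1}2,\qquad b_0=(k-2)\Big(1-\frac\mu k\Big)^2,\qquad
 a_b=\min\Big\{\frac1k,\ \frac1\mu\Big(1-\sqrt{\frac b{k-2}}\Big)\Big\},
\]
and for $0\le b\le h$ define
\[
 f(b)=\begin{cases}
 \dfrac2k+\dfrac b{k-\mu},&b\le b_0,\\[8pt]
 1-\dfrac{(\sqrt{k-2}-\sqrt b)^2}{\mu},&b>b_0 .
 \end{cases}
\]

\lead{Theorem 4 (the lowest curve and its equality criterion)} Let $k\ge3$, $1\le h\le k-2$ and $0\le b\le h$. Every full-support prior $\pi$ on at least $k$ distinct binary words satisfies
\begin{equation}
 M_b^{(k,h)}(\pi)\ \ge\ \min\{f(b),\ (h+2)/k\}.\label{eq:floor}
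\end{equation}
The uniform prior on $\F_2^{k-1}$ gives equality at every budget. If $b>0$ and $f(b)<(h+2)/k$, equality holds if and only if $\pi$ is a mixture of laws of the following form.
\begin{enumerate}
\item[(i)] For $b\le b_0$: the uniform law on a near-sunflower of size $k$.
\item[(ii)] For $b>b_0$: the law on a focal family of size $k$ that gives mass $1-(k-1)a_b$ to the focus and $a_b$ to each other word.
\end{enumerate}

\paragraph{Converse.} Fix a posterior, and let $a\in[0,1/k]$ be the mean of $p_3,\dots,p_k$. Stopping after one question gives success $s=p_1+p_2=1-(k-2)a$.

The second policy is greedy. As long as the current cell contains at least two of the words $1,\dots,h+2$, it asks a coordinate separating the two lowest-numbered words of the cell. Its tree has $h+2$ leaves and $h+1$ questions, so it uses at most $h$ follow-ups. Its success is $p_1+\dots+p_{h+2}\ge s+ha$.

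To bound its cost, let $d_i\le h+1$ be the number of questions asked on word $i$. Fix $t\le h+2$. A question whose cell contains at least two of the words $1,\dots,t$ splits them. There are exactly $t-1$ such questions. They form a binary tree with $t$ leaves, and so contribute at most $2+3+\dots+t$ to $d_1+\dots+d_t$. Each of the other $h+2-t$ questions contributes at most one. Hence
\[
 d_1+\dots+d_t\le h+1+\binom t2 .
\]
It follows that the partial sums of the nonnegative sequence $(h+1-d_i)_{i\le k}$ dominate those of $(0,h,h-1,\dots,1,0,\dots,0)$. Summation by parts against the nonincreasing masses gives
\begin{equation}
 \sum_ip_i(d_i-1)\ \le\ h-\sum_{j=1}^h(p_2+\dots+p_{j+1})\ \le\ h(1-\mu a)-(p_2-a).\label{eq:cost}
\end{equation}
The last step uses $p_2+\dots+p_{j+1}\ge ja$ for $j\ge2$. Since $p_2\ge a$, the two policies show that
\begin{equation}
 B_\lambda(p)\ \ge\ \beta_\lambda(a):=1-(k-2)a+h\big(a-\lambda(1-\mu a)\big)_+ .\label{eq:beta}
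\end{equation}

For a recorder $W$, write $a(R)$ for this parameter at receipt $R$ and $\bar a$ for its mean. Let $\lambda$ attain (\ref{eq:dual}), and put $\psi(a)=1-(k-2)a+ab/(1-\mu a)$. Then
\begin{equation}
 V_b(W)\ \ge\ \lambda b+\E\beta_\lambda(a(R))\ \ge\ \lambda b+\beta_\lambda(\bar a)\ \ge\ \min\{1-(k-2-h)\bar a,\ \psi(\bar a)\}.\label{eq:chain}
\end{equation}
The middle step is Jensen's inequality. For the last step, $\lambda b+\beta_\lambda(\bar a)$ is piecewise linear in $\lambda$ and is least either at zero or at its breakpoint $\bar a/(1-\mu\bar a)$. The first entry of the minimum is at least $(h+2)/k$. The function $\psi$ is convex, with derivative $b(1-\mu a)^{-2}-(k-2)$. Its minimum on $[0,1/k]$ is $\psi(a_b)=f(b)$. This proves (\ref{eq:floor}).

\paragraph{Matching recorders.} Take a law of the form (i) or (ii), with smallest mass $a=a_b$. Questions that do not split their cell can be deleted without raising the cost. Every remaining question removes one word of mass $a$ from its cell. A deterministic policy that uses its free question is therefore described by the number $j\le h$ of follow-ups along its one continuing branch. Its success is $s+ja$, and its cost is $\sum_{i=1}^j(1-ia)\ge j(1-\mu a)$. Hence $B_\lambda=s$ at $\lambda=a/(1-\mu a)$.

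By (\ref{eq:dual}), a recorder with only these posteriors has $V_b\le s+\lambda b=f(b)$. For the laws in (i), the price zero also gives $V_b\le(h+2)/k$ at every budget. This proves that the mixture condition is sufficient. Translation recorders on the focal family $\{0,e_1,\dots,e_{k-1}\}$ prove the assertion about $\F_2^{k-1}$.

\paragraph{Necessity.} Suppose $b>0$, $f(b)<(h+2)/k$, and an optimal recorder has value $f(b)$. Then (\ref{eq:chain}) consists of equalities. Strict convexity of $\psi$ forces $\bar a=a_b$, which is positive because $f(b)<1$. As a function of $\lambda$, the expression $\lambda b+\beta_\lambda(a_b)$ is larger at zero than at its breakpoint, and it has slope $b>0$ afterwards. Thus $\lambda=a_b/(1-\mu a_b)>0$.

The variable $a(R)-\lambda(1-\mu a(R))$ has mean zero. By equality in Jensen's inequality, so does its positive part. Hence every receipt of positive probability has $a(R)=a_b$, and equality in (\ref{eq:beta}) gives $B_\lambda(p_R)=s$. Fix such a posterior and write $a=a_b$. By (\ref{eq:cost}), the greedy policy has priced value at least $s+\lambda(p_2-a)$. So $p_2=a$, and therefore $p_2=\dots=p_k=a$.

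Every coordinate that is not constant on the candidates now gives success $s$ without a follow-up. Suppose that one of them has at least two words in each cell. Its lighter cell has mass at most $1/2<1-\mu a$. A single follow-up there raises the priced value by at least $a-\lambda/2>0$, which is impossible. The candidates thus form a near-sunflower. If $b\le b_0$, then $a=1/k$ and we have (i).

If $b>b_0$, then $p_1>a$. Suppose that some coordinate isolates word $1$. Asking it first and then isolating $h$ further words gives success $s+ha$ at cost
\[
 \sum_{j=1}^h\big(1-p_1-(j-1)a\big)=h(1-\mu a)-h(p_1-a).
\]
The priced value again exceeds $s$. Hence word $1$ is a focus, and we have (ii).\hfill$\square$

\paragraph{When the square root appears.} For $h=1$ and $k\ge4$ we have $b_0\ge9/8$, so (\ref{eq:floor}) is the bound in Theorem~1(c). At $k=4$, condition (i) is the criterion for priors in \cite[Theorem~10]{AA}. For $k=3$ we recover the three-role curve of \cite{AA}, with its branch $2\sqrt b-b$ above $b_0=4/9$.

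In general the square-root branch is part of the lowest curve exactly when $b_0<h(1-\mu/k)$, that is, when $h>(k-2)(2k-1)/(3k-2)$. For example, four roles with two follow-ups give $1/2+2b/5$ up to $b=25/32$ and $1-\frac23(\sqrt2-\sqrt b)^2$ afterwards. On a uniform linear code the mixture condition (i) holds exactly when the code contains a near-sunflower of size $k$. Condition (ii) holds exactly when it contains $k-1$ nonzero words with pairwise disjoint supports.

\section{Scope, prior results and open cases}
\lead{What the model assumes} As in \cite{AA}, the recorder is honest, the answers are truthful, and the private role stays secret. Each question returns one coordinate of a single event. The budget limits an expectation. The upper bounds in Theorems~1 and~3 use both linearity and the uniform prior.

\lead{Relation to prior work} The experiment, the price reduction of Section~\ref{sec:price}, the translation recorder, and the solutions for three and four roles are due to Alpay and Alpay \cite{AA}. For general $k$ they express the optimum through a minimum of matrix games over all supports. Theorems~1 and~3 estimate or evaluate that minimum in terms of configurations in the code. Their reduction builds on Bayesian persuasion \cite{KG} and on the recursion for adaptive adversaries of Boreale and Pampaloni \cite{BP}.

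Codes in which every quartet is split evenly were studied by Alon, K\"orner and Monti \cite{AKM}. Near-sunflowers and focal families were introduced by Alon and Holzman \cite{AH}, who bound the size of codes avoiding them. Caracci, D\"urr and Verschae \cite{CDV} study a related game, in which a hider chooses a distribution against a seeker with a limited number of queries on a line or a tree.

\lead{Origin of the methods} The two-threshold argument for (\ref{eq:half}) adapts the half-integrality of fractional vertex packings \cite{NT}. The character sums over a partial spread are Dillon's \cite{Dil}.

\lead{What remains open} For $k\ge6$, outside the exact regimes of Theorem~1, we determine the curve of a code only up to the error in (\ref{eq:main}). That bound is weak for small $k$ that are not powers of two. Theorem~3 shows that an exact classification in general needs invariants finer than $\tau$. For $h\ge2$, Theorem~4 identifies the lowest curve and, in its rising regime, the populations that attain it. It does not give the curves of the other populations.

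\end{document}
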